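# A SHARP DIMENSION-FREE OSCILLATION INEQUALITY FOR PSEUDO-MONOTONE MAPPINGS AND THE COST OF NON-LIPSCHITZIAN PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Projection methods for non-Lipschitzian variational inequalities usually find their step sizes by an Armijo-like search. Continuity of the mapping makes the search finite but gives no bound on its length. We show that pseudo-monotonicity in the sense of Karamardian supplies the missing estimate. Let $F$ be pseudo-monotone, and not necessarily continuous, on a convex body $D\subset\mathbb R^n$. The points of $D$ in whose $t$-neighborhood the direction $F/\|F\|$ varies by more than $\theta$ occupy a volume of at most $64\pi t/\theta^{2}$ times the surface area of $D$. The constant depends neither on $F$ nor on $n$, and the bound is sharp up to an absolute factor in every dimension $n\ge2$. We apply it to a normalized self-adaptive subgradient extragradient method with small random perturbations. For every Borel pseudo-monotone mapping, its first $K$ iterations use in expectation at most $2K+O(\log(nK))$ projections onto the feasible set, rejected trials included. If the mapping is also continuous and a solution exists, the iterates converge almost surely to a solution. The cost bound fails if either the normalization or the perturbation is dropped.

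**KEYWORDS:** Variational inequality; Pseudo-monotone mapping; Armijo-like search; Subgradient extragradient method; Dimension-free inequality

**AMS Subject Classification:** 47H05, 65K15, 90C33, 52A40.

## 1. INTRODUCTION

Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$. The Variational Inequality Problem (VIP) asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

The extragradient method of Korpelevich [14] and Antipin [1] has the iterative step

$$y^k=P_C(x^k-\alpha F(x^k)),\qquad x^{k+1}=P_C(x^k-\alpha F(y^k)), \tag{1.2}$$

where $P_C$ is the metric projection onto $C$. Censor, Gibali and Reich [3] showed that a half-space can take the place of $C$ in the second projection. Both methods choose $\alpha$ from a Lipschitz constant of $F$. For mappings that are only continuous and pseudo-monotone, Gibali [8] proposed to combine the half-space step with an Armijo-like search for $\alpha$. Related searches appear in Khobotov [12], Solodov and Svaiter [21] and Denisov et al. [6]. See [22] for recent work on merely continuous monotone mappings.

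Such an analysis leaves open how much the search costs. Continuity implies that some trial step is accepted, but not when. The available counts assume quantitative smoothness, such as a Hölder or an $(L_0,L_1)$-Lipschitz condition [5, 23]. Other methods avoid the search under local Lipschitz continuity [19], or add a tolerance to its test [18].

Behind this lies a question about the mappings themselves: *how irregular can a pseudo-monotone mapping be?* Its length can be arbitrary, because multiplication by a positive function preserves both pseudo-monotonicity and the solutions of (1.1). The relevant object is therefore the direction $u=F/\|F\|$. Hadjisavvas [9] and Aussel and Eberhard [2] obtained qualitative results on generic single-valuedness and single-directionality. More is known under monotonicity. Monotone mappings are differentiable almost everywhere [16], and the gradient of a Lipschitz convex function is nearly constant near a random point, with dimension-dependent bounds [15]. These results use the sign of $\langle F(x)-F(y),x-y\rangle$, which pseudo-monotonicity does not control.

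Our main result (Theorem 3.2) is the following. Let $F$ be pseudo-monotone on $C$, and let $\operatorname{osc}u(x,t)$ be the diameter of the set of directions that $F$ takes at the points of $C$ within distance $t$ of $x$. Then, for every convex body $D\subseteq C$ and all $t,\theta>0$,

$$\big|\{x\in D\mid \operatorname{osc}u(x,t)>\theta\}\big|\le 64\pi\,\frac{t}{\theta^2}\,\operatorname{Per}(D), \tag{1.3}$$

where $|\cdot|$ is volume and $\operatorname{Per}$ is surface area. No continuity or boundedness is assumed. Two features of (1.3) matter for algorithms. Its constant does not grow with the dimension. It also controls *all* points near $x$ at once, and hence covers trial points that are computed from $F(x)$, which an estimate for fixed or random displacements would not do.

As a consequence, at a random point of any ball of radius $r$, the normalized search accepts, with probability at least $1/2$, every step up to a constant multiple of $r/n$. This order is optimal. For a perturbed version of the method of [8] we then obtain a bound on the total search cost that is the same for all Borel pseudo-monotone mappings. To the best of our knowledge, no bound of this kind has been published for a search that is neither truncated nor relaxed.

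Section 2 collects definitions and auxiliary facts. The inequality is proved in Section 3, and the algorithm is stated and analyzed in Section 4. The examples of Section 5 establish the sharpness claims.

## 2. PRELIMINARIES

Throughout, $n\ge2$, the set $C\subseteq\mathbb R^n$ is non-empty, closed and convex, and $\mathrm{SOL}(C,F)$ is the solution set of (1.1).

**Definition 2.1.** *(i) The mapping $F$ is* pseudo-monotone *on $C$ (Karamardian [11]) if for all $x,y\in C$*

$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0. \tag{2.1}$$

*(ii) A* quasi-monotone unit field *on $C$ is a mapping $v$ from $C$ to the unit sphere such that for all $x,y\in C$*

$$\min\{\langle v(x),y-x\rangle,\ \langle v(y),x-y\rangle\}\le0. \tag{2.2}$$

*(iii) A point $x^*\in C$ is a* Minty point *of $F$ if*

$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in C. \tag{2.3}$$

Under (2.1), every point of $\mathrm{SOL}(C,F)$ is a Minty point.

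**Notation 2.2.** *The* direction *of $F$ is $u(x):=F(x)/\|F(x)\|$, with $u(x):=0$ if $F(x)=0$. We write $B(x,t)$ for the open ball and $s_+:=\max\{s,0\}$. For a bounded mapping $v$ on $C$ and $x\in C$, put*

$$\operatorname{osc}v(x,t):=\sup\{\|v(y)-v(y')\|\mid y,y'\in C\cap B(x,t)\}. \tag{2.4}$$

Since the balls are open, $\operatorname{osc}v(\cdot,t)$ is lower semicontinuous, and hence measurable.

A *convex body* is a compact convex set with non-empty interior. Surface area is monotone under inclusion of convex bodies [20], and a ball $B$ of radius $r$ has $\operatorname{Per}(B)=n|B|/r$. We also use the standard inequalities

$$\langle x-P_C(x),z-P_C(x)\rangle\le0,\qquad \|P_C(x)-z\|^2\le\|x-z\|^2-\|x-P_C(x)\|^2, \tag{2.5}$$

valid for $x\in\mathbb R^n$ and $z\in C$.

The first lemma deals with the zeros of $F$ and with measurability.

**Lemma 2.3.** *(i) If $F$ is pseudo-monotone on $C$, then its direction on $C$ is the average of two quasi-monotone unit fields.*

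*(ii) A quasi-monotone unit field is continuous relative to $C$ outside a null set. In particular, it is Lebesgue measurable.*

*Proof.* (i) For a unit vector $e$, let $v_e:=u$ where $F\ne0$ and $v_e:=e$ where $F=0$. Then $u=(v_e+v_{-e})/2$. Suppose that both numbers in (2.2) are positive for $v_e$. Then $x$ and $y$ are not both zeros of $F$, so we may assume $F(y)\ne0$. Whether or not $F(x)$ vanishes, we have $\langle F(x),y-x\rangle\ge0$. Now (2.1) gives $\langle v_e(y),x-y\rangle\le0$, a contradiction.

(ii) Let $G$ be the closure of the graph of $v$. Property (2.2) extends to all pairs of elements of $G$. If $v$ is discontinuous at $x$, there are distinct unit vectors $a,b$ with $(x,a),(x,b)\in G$. A rational vector $e$ close to $a-b$ then satisfies

$$\langle a,e\rangle>0>\langle b,e\rangle. \tag{2.6}$$

For fixed $e$, the set $M_e$ of points $x$ admitting such $a,b$ is $\sigma$-compact. If both $x$ and $x+se$ belonged to $M_e$ with $s>0$, the vector $a$ at $x$ and the vector $b$ at $x+se$ would violate (2.2). So $M_e$ meets each line parallel to $e$ at most once, and it is null by Fubini's theorem. There are countably many $e$. □

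From now on, $g$ denotes a standard Gaussian vector in $\mathbb R^n$.

**Lemma 2.4.** *(i) For unit vectors $a,b$ and $s\ge0$,*

$$\mathbb P\big(\langle a,g\rangle\le-s,\ \langle b,g\rangle\ge s\big)\ge\frac{\|a-b\|}{2\pi}-\frac{2s}{\sqrt{2\pi}}. \tag{2.7}$$

*(ii) For a convex body $D$ and $\sigma>0$,*

$$\int_D\mathbb P(z+\sigma g\notin D)\,dz\le\frac{\sigma}{\sqrt{2\pi}}\operatorname{Per}(D). \tag{2.8}$$

*Proof.* (i) For $s=0$, rotational invariance shows that the probability is the angle between $a$ and $b$ divided by $2\pi$. The angle is at least $\|a-b\|$. Passing to $s>0$ removes parts of two slabs, each of probability at most $s/\sqrt{2\pi}$.

(ii) Fix $h\neq0$. A line parallel to $h$ meets $\{z\in D\mid z+h\notin D\}$ in an interval of length at most $\|h\|$. By Cauchy's projection formula [20], this set has volume at most $\frac12\int_{\partial D}|\langle h,\nu\rangle|$, where $\nu$ is the outer unit normal. Take $h=\sigma g$ and use $\mathbb E|\langle g,\nu\rangle|=\sqrt{2/\pi}$. □

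**Lemma 2.5.** *If $w$ is uniformly distributed in a ball $B$ of radius $r$, then for all $s>0$*

$$\mathbb P(\operatorname{dist}(w,\partial C)<s)\le 2ns/r. \tag{2.9}$$

*Proof.* We may assume $C\ne\mathbb R^n$. The signed distance $b$ to $\partial C$, taken positive outside $C$, is convex and satisfies $\|\nabla b\|=1$ almost everywhere. The part of a level set $\{b=c\}$ inside $B$ lies in the boundary of the convex set $\{b\le c\}\cap\overline B$, so its area is at most $\operatorname{Per}(B)$. The coarea formula gives $|\{|b|<s\}\cap B|\le2s\operatorname{Per}(B)$. □

## 3. THE OSCILLATION INEQUALITY

Let $v$ be a quasi-monotone unit field on $C$, let $D\subseteq C$ be a convex body, and let $t>0$. For $x\in D$ define

$$Z(x):=\{z\in D\mid\langle v(z),x-z\rangle\ge t\}. \tag{3.1}$$

We estimate the Gaussian measure of $Z(x)$ in two ways. For fixed $z$, the condition in (3.1) describes a half-space in $x$, so the average over $x$ is known up to a boundary term. For fixed $x$, the next lemma confines $Z(x)$ to a half-space of exactly the same measure, and shows that any oscillation of $v$ near $x$ removes a wedge from it. Hence only the boundary term can pay for oscillation. Studying a unit vector field through the half-spaces it determines is an idea familiar from kinetic formulations; see [10].

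**Lemma 3.1.** *Let $x\in D$.*

*(i) If $y\in C\cap B(x,t)$, then $\langle v(y),z-x\rangle<t$ for all $z\in Z(x)$.*

*(ii) There is a unit vector $a$ such that $\langle a,z-x\rangle\le-t$ for almost all $z\in Z(x)$.*

*Proof.* Let $y\in C\cap B(x,t)$ and $z\in Z(x)$. Then $\langle v(z),y-z\rangle\ge t-\|y-x\|>0$, so (2.2) yields

$$\langle v(y),z-y\rangle\le0. \tag{3.2}$$

Adding $\langle v(y),y-x\rangle<t$ proves (i).

If $Z(x)$ is null, any $a$ satisfies (ii). Otherwise its convex hull $Q\subseteq D$ has non-empty interior. Inequality (3.2) is affine in $z$, so it holds for all $z\in Q$.

Suppose that $y\in\operatorname{int}Q\cap B(x,t)$. Then $y\in C$, and $z=y+\varepsilon v(y)$ lies in $Q$ for small $\varepsilon>0$. This contradicts (3.2). The open convex sets $\operatorname{int}Q$ and $B(x,t)$ are therefore disjoint. By separation there is a unit vector $a$ with

$$\langle a,z\rangle\le\inf_{y\in B(x,t)}\langle a,y\rangle=\langle a,x\rangle-t\quad\text{for all }z\in Q.\qquad\square$$

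We can now prove the main theorem.

**Theorem 3.2.** *Let $F$ be pseudo-monotone on $C$ with direction $u$, and let $D\subseteq C$ be a convex body. Then for all $t,\lambda>0$*

$$\int_D\big(\operatorname{osc}u(x,t)-\lambda\big)_+\,dx\le\frac{16\pi t}{\lambda}\operatorname{Per}(D). \tag{3.3}$$

*Consequently, for all $t,\theta>0$,*

$$\big|\{x\in D\mid\operatorname{osc}u(x,t)>\theta\}\big|\le\frac{64\pi t}{\theta^2}\operatorname{Per}(D) \tag{3.4}$$

*and*

$$\int_D\operatorname{osc}u(x,t)\,dx\le8\sqrt{\pi t\,|D|\operatorname{Per}(D)}. \tag{3.5}$$

*The same inequalities hold for every quasi-monotone unit field on $C$.*

*Proof.* The left side of (3.3) is a convex functional of $u$. By Lemma 2.3(i), it suffices to prove (3.3) for a quasi-monotone unit field $v$. Put

$$s:=\frac{\lambda}{4\sqrt{2\pi}},\qquad\sigma:=\frac ts,\qquad p:=\mathbb P(g_1\ge s),\qquad f(x):=\mathbb P\big(x+\sigma g\in Z(x)\big).$$

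We first bound $f$ from above at each point. Fix $x\in D$, take $a$ from Lemma 3.1(ii), and let $y\in C\cap B(x,t)$. By Lemma 3.1, up to a null event,

$$x+\sigma g\in Z(x)\ \Rightarrow\ \langle a,g\rangle\le-s\ \text{ and }\ \langle v(y),g\rangle<s .$$

The event $\langle a,g\rangle\le-s$ has probability $p$. Hence $f(x)\le p$, and (2.7) gives

$$p-f(x)\ge\mathbb P\big(\langle a,g\rangle\le-s,\ \langle v(y),g\rangle\ge s\big)\ge\frac{\|a-v(y)\|}{2\pi}-\frac{\lambda}{4\pi}.$$

The vector $a$ does not depend on $y$. By the triangle inequality, $\sup_y\|a-v(y)\|\ge\frac12\operatorname{osc}v(x,t)$. Therefore

$$p-f(x)\ge\frac1{4\pi}\big(\operatorname{osc}v(x,t)-\lambda\big)_+\quad\text{for all }x\in D. \tag{3.6}$$

Next we bound the integral of $f$ from below. Let $\gamma_\sigma$ be the density of $\sigma g$, which is an even function. By Lemma 2.3(ii) we may apply Fubini's theorem, and

$$\begin{aligned}\int_Df(x)\,dx&=\int_D\int_D\mathbf 1_{\{\langle v(z),x-z\rangle\ge t\}}\,\gamma_\sigma(x-z)\,dx\,dz\\&=\int_D\mathbb P\big(\langle v(z),g\rangle\ge s,\ z+\sigma g\in D\big)\,dz\\&\ge p|D|-\frac{\sigma}{\sqrt{2\pi}}\operatorname{Per}(D).\end{aligned} \tag{3.7}$$

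The last step uses $\|v(z)\|=1$ and (2.8). Since $\sigma/\sqrt{2\pi}=4t/\lambda$, integrating (3.6) and inserting (3.7) proves (3.3).

For (3.4), take $\lambda=\theta/2$ and note that the integrand exceeds $\theta/2$ on the set in question. For (3.5), observe that the integral is at most $\lambda|D|+16\pi t\operatorname{Per}(D)/\lambda$, and minimize over $\lambda$. □

Applying the theorem at all scales gives a modulus of continuity that the directions of all pseudo-monotone mappings share, outside a small set.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, for every $\rho>0$ there is a set $E\subseteq D$ with $|E|\le900\rho\operatorname{Per}(D)$ such that*

$$\|u(y)-u(x)\|\le\sqrt{\frac{\|y-x\|}{\rho}}\ \ln\frac{e\rho}{\|y-x\|} \tag{3.8}$$

*for all $x\in D\setminus E$ and all $y\in C$ with $0<\|y-x\|<\rho$.*

*Proof.* For $j\ge0$ let $t_j:=\rho e^{-j}$ and $\theta_j:=(j+1)e^{-(j+1)/2}$. Let $E$ be the union of the sets $\{x\in D\mid\operatorname{osc}u(x,t_j)>\theta_j\}$. By (3.4),

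$$|E|\le64\pi e\rho\operatorname{Per}(D)\sum_{j\ge0}(j+1)^{-2}\le900\rho\operatorname{Per}(D).$$

Given $x$ and $y$, choose $j$ with $t_{j+1}\le\|y-x\|<t_j$. Then $\|u(y)-u(x)\|\le\theta_j$, and $\theta_j$ is at most the right side of (3.8). □

**Remark 3.4.** *Convergence proofs, including that of [8], often use only the consequence of (2.1) that every solution is a Minty point. This weaker property does not suffice for Theorem 3.2. On $C=[0,1]^n$ it holds for every mapping with positive components, and the direction of such a mapping can oscillate arbitrarily fast.*

## 4. THE ALGORITHM

Fix $\mu\in(0,1)$. For $w\in\mathbb R^n$ and $\alpha>0$, let $y(w,\alpha):=P_C(w-\alpha u(w))$. We say that the step $\alpha$ is *accepted at $w$* if

$$\alpha\,\|u(w)-u(y(w,\alpha))\|\le\mu\,\|w-y(w,\alpha)\|, \tag{4.1}$$

and *rejected* otherwise. Once $F(w)$ is known, each trial costs one projection onto $C$ and one evaluation of $F$.

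**Algorithm 4.1. The perturbed normalized subgradient extragradient algorithm**

**Step 0:** *Take $x^0\in\mathbb R^n$, $\bar\alpha>0$ and $\beta\in(0,1)$. Take positive radii $\bar\alpha\ge r_0\ge r_1\ge\cdots$ with $\sum_kr_k^2<\infty$. Put $\alpha_{-1}:=\bar\alpha$ and $k:=0$.*

**Step 1:** *Conditionally on the past, draw $w^k$ uniformly from $B(x^k,r_k)$.*

**Step 2:** *Put $\hat\alpha_k:=\min\{\bar\alpha,\alpha_{k-1}/\beta\}$. Let $\alpha_k$ be the first of the steps $\hat\alpha_k,\hat\alpha_k\beta,\hat\alpha_k\beta^2,\dots$ that is accepted at $w^k$, and put $y^k:=y(w^k,\alpha_k)$.*

**Step 3:** *Compute*

$$T_k:=\{z\in\mathbb R^n\mid\langle w^k-\alpha_ku(w^k)-y^k,z-y^k\rangle\le0\}, \tag{4.2}$$

$$x^{k+1}:=P_{T_k}(w^k-\alpha_ku(y^k)). \tag{4.3}$$

*Increase $k$ by one and go to Step 1.*

One admissible choice of radii is

$$r_k=\frac{\bar\alpha}{\sqrt{k+1}\,\ln(k+e)}. \tag{4.4}$$

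**Remark 4.2.** *1. The ingredients of the algorithm are known. Step 3 comes from [3], and (4.1) is a test of Khobotov's type [12]. Normalized directions are used in [13, 17], and enlarging the previous step by one factor is used in [18]. Extragradient methods are known to tolerate perturbations [7]. Here the perturbations are what makes the cost bound possible.*

*2. The test in [8] is $\alpha\langle x-y,F(x)-F(y)\rangle\le(1-\varepsilon)\|x-y\|^2$, and it is too weak for the update used there. For $C=\mathbb R^2$ and $F(x)=(x_2,-x_1)$ it accepts every step, and the initial step $2$ gives $\|x^{k+1}\|^2=13\|x^k\|^2$. Thus [8, Theorem 3.11] does not hold as stated, which is why we use a test in norm.*

We work with the following conditions. The cost estimates use only the first.

**Condition 4.3.** *The mapping $F$ is Borel measurable on $\mathbb R^n$ and satisfies (2.1) on $C$.*

**Condition 4.4.** *Problem (1.1) has a solution.*

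**Condition 4.5.** *The mapping $F:\mathbb R^n\to\mathbb R^n$ is continuous at every point of $C$.*

### 4.1. The cost of the search

We begin with a single search.

**Lemma 4.6.** *Assume Condition 4.3, let $w$ be uniformly distributed in a ball $B$ of radius $r$, and let $t>0$. Outside an event of probability at most*

$$\frac{206\,n\,t}{\mu^2r}, \tag{4.5}$$

*every step $\alpha\in(0,t)$ is accepted at $w$.*

*Proof.* We exclude two events. The first is $\operatorname{dist}(w,\partial C)<2t/\mu$. By Lemma 2.5 its probability is at most $4nt/(\mu r)$.

The second is that $w\in C$ and $\operatorname{osc}u(w,t)>\mu$. The set $D=C\cap\overline B$ is either null or a convex body with $\operatorname{Per}(D)\le n|B|/r$. By (3.4), this event has probability at most $64\pi nt/(\mu^2r)$. Since $4+64\pi<206$, the two probabilities add up to at most (4.5).

Suppose that neither event occurs. Let $\alpha<t$ and $y=y(w,\alpha)$.

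(i) If $w\notin C$, then $\mu\|w-y\|\ge2t$, while the left side of (4.1) is at most $2\alpha$.

(ii) If $w\in C$, then $B(w,t)\subseteq C$, so $y=w-\alpha u(w)$. If $u(w)=0$, both sides of (4.1) vanish. Otherwise $\|w-y\|=\alpha$ and $\|u(w)-u(y)\|\le\operatorname{osc}u(w,t)\le\mu$.

In both cases $\alpha$ is accepted. □

Put

$$\Lambda:=\frac{206\,n}{\mu^2\beta(1-\beta)}. \tag{4.6}$$

**Theorem 4.7.** *Assume Condition 4.3. Then almost surely every search in Algorithm 4.1 is finite, and*

$$\mathbb P(\alpha_k<t)\le\Lambda t/r_k\quad\text{for all }k\ge0,\ 0<t\le\bar\alpha. \tag{4.7}$$

*The total number $N_K$ of trials in the first $K\ge1$ iterations satisfies*

$$\mathbb E N_K\le2K+\log_{1/\beta}\frac{\Lambda\bar\alpha}{r_{K-1}}+\frac2{1-\beta}. \tag{4.8}$$

*For the radii (4.4), the right side is $2K+O(\log(nK))$, with a constant that depends only on $\beta$ and $\mu$.*

*Proof.* Apply Lemma 4.6 conditionally on the past and let $t\to0$. By induction on $k$, every search is almost surely finite.

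Suppose that $\alpha_k<t\le\bar\alpha$. Then some trial has been rejected. Let $i\le k$ be the last iteration up to $k$ with a rejection. By Step 2, $\alpha_k=\min\{\bar\alpha,\alpha_i\beta^{i-k}\}$, so $\alpha_i<t\beta^{k-i}$. Thus the step $\alpha_i/\beta<t\beta^{k-i-1}$ was rejected at $w^i$. Lemma 4.6 and $r_i\ge r_k$ give

$$\mathbb P(\alpha_k<t)\le\sum_{i=0}^k\frac{206\,n\,t\,\beta^{k-i-1}}{\mu^2r_i}\le\frac{\Lambda t}{r_k}.$$

The number of trials in iteration $k$ is

$$1+\log_{1/\beta}(\hat\alpha_k/\alpha_k)\le2+\log_{1/\beta}(\alpha_{k-1}/\alpha_k).$$

Summing over $k$ gives $N_K\le2K+J$, where $J:=\log_{1/\beta}(\bar\alpha/\alpha_{K-1})$ is a non-negative integer. Let $M:=\Lambda\bar\alpha/r_{K-1}\ge1$. By (4.7), $\mathbb P(J>j)\le M\beta^j$, and therefore

$$\mathbb EJ\le\sum_{j\ge0}\min\{1,M\beta^j\}\le\lceil\log_{1/\beta}M\rceil+\frac1{1-\beta}.$$

This implies (4.8). □

### 4.2. Convergence of the algorithm

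The next estimate is the basic inequality of the subgradient extragradient method (see [3] and [8, Lemma 3.10]), applied to $u$. It uses no continuity.

**Lemma 4.8.** *Let $x^*$ be a Minty point of $F$ and put $d_k:=\langle u(y^k),y^k-x^*\rangle$. Then $d_k\ge0$ and*

$$\|x^{k+1}-x^*\|^2\le\|w^k-x^*\|^2-(1-\mu^2)\|w^k-y^k\|^2-2\alpha_kd_k. \tag{4.9}$$

*Proof.* The sign of $d_k$ follows from (2.3). Omit the index $k$ and write $x^+$ for $x^{k+1}$. The first inequality in (2.5) shows that $C\subseteq T_k$. The second one, applied to $T_k$, gives

$$\begin{aligned}\|x^+-x^*\|^2&\le\|w-x^*\|^2-\|w-x^+\|^2+2\alpha\langle u(y),x^*-x^+\rangle\\&=\|w-x^*\|^2-\|w-y\|^2-\|x^+-y\|^2-2\alpha d+2\langle w-\alpha u(y)-y,x^+-y\rangle.\end{aligned}$$

Since $x^+\in T_k$ and $\alpha$ is accepted, the last term is at most

$$2\alpha\langle u(w)-u(y),x^+-y\rangle\le\mu^2\|w-y\|^2+\|x^+-y\|^2.\qquad\square$$

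Let $\mathbb E_k$ denote expectation conditional on $w^0,\dots,w^{k-1}$. The perturbation has mean zero, so

$$\mathbb E_k\|w^k-x^*\|^2\le\|x^k-x^*\|^2+r_k^2. \tag{4.10}$$

Combining (4.9) with (4.10) and summing, we obtain

$$\mathbb E\sum_{k<K}\Big((1-\mu^2)\|w^k-y^k\|^2+2\alpha_kd_k\Big)\le S_K:=\|x^0-x^*\|^2+\sum_{k<K}r_k^2. \tag{4.11}$$

The convergence proof combines a stochastic Fejér argument, as in [4], with the two cases considered in [8].

**Theorem 4.9.** *Assume Conditions 4.3–4.5. Then almost surely the sequences $\{x^k\}$ and $\{y^k\}$ generated by Algorithm 4.1 converge to a common point of $\mathrm{SOL}(C,F)$.*

*Proof.* Let $x^*\in\mathrm{SOL}(C,F)$. By (4.9) and (4.10), $\|x^k-x^*\|^2+\sum_{i\ge k}r_i^2$ is a non-negative supermartingale. Hence $\|x^k-x^*\|$ converges almost surely. Apply this to a countable dense subset of $\mathrm{SOL}(C,F)$. By the triangle inequality, almost surely the limit exists for all solutions $x^*$ simultaneously. By (4.11), also $\|w^k-y^k\|\to0$ almost surely.

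Fix a realization with these properties. The sequences $\{x^k\}$, $\{w^k\}$ and $\{y^k\}$ are bounded, and their differences tend to zero. Their cluster points thus coincide and lie in $C$. It suffices to find one cluster point $\hat x$ that is a solution, since then $\|x^k-\hat x\|\to0$. A cluster point with $F(\hat x)=0$ is a solution. We may therefore assume that $F$ vanishes at no cluster point, so that $u$ is continuous at each of them.

(i) Suppose that $\alpha_k\not\to0$. Along a subsequence, $\alpha_k\to\alpha>0$ and $w^k\to\hat x$. Passing to the limit in the definition of $y^k$ gives $\hat x=P_C(\hat x-\alpha u(\hat x))$. By (2.5), $\hat x$ is a solution.

(ii) Suppose that $\alpha_k\to0$. Then $\alpha_k<\alpha_{k-1}$ for infinitely many $k$, and for these $k$ the step $\alpha_k':=\alpha_k/\beta$ was rejected. With $z^k:=y(w^k,\alpha_k')$, this means

$$\mu\,\|w^k-z^k\|/\alpha_k'<\|u(w^k)-u(z^k)\|\le2. \tag{4.12}$$

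Take a subsequence of these indices along which $w^k\to\hat x$. By (4.12), $z^k\to\hat x$ as well. Continuity of $u$ at $\hat x$ and (4.12) then give $\|w^k-z^k\|/\alpha_k'\to0$. For every $x\in C$, (2.5) yields

$$\langle u(w^k),x-z^k\rangle\ge\langle w^k-z^k,x-z^k\rangle/\alpha_k'.$$

In the limit, $\langle u(\hat x),x-\hat x\rangle\ge0$, so $\hat x$ is a solution. □

Estimate (4.7) also gives a rate, and this requires no continuity.

**Theorem 4.10.** *Assume Condition 4.3, and let $x^*$ be a Minty point of $F$. For every $K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\min_{k<K}\ \langle u(y^k),y^k-x^*\rangle\le\frac{8\Lambda S_K}{\delta^2Kr_{K-1}}. \tag{4.13}$$

*Proof.* By (4.11) and Markov's inequality, $\sum_{k<K}\alpha_kd_k\le S_K/\delta$ with probability at least $1-\delta/2$.

Let $t:=\delta r_{K-1}/(4\Lambda)\le\bar\alpha$. By (4.7), the expected number of indices $k<K$ with $\alpha_k<t$ is at most $K\delta/4$. With probability at least $1-\delta/2$ there are at most $K/2$ of them, and then $\sum_{k<K}\alpha_k\ge Kt/2$. When both bounds hold, $\min_{k<K}d_k\le2S_K/(\delta Kt)$, which is (4.13). □

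**Remark 4.11.** *For the radii (4.4), the bound (4.13) is $O(n\log K/\sqrt K)$, with a constant that depends only on $\|x^0-x^*\|$, $\bar\alpha$, $\beta$, $\mu$ and $\delta$. The quantity $d_k$ is the accuracy measure of [17, Section 3.2]. Suppose that $\|F\|\le M$ on $C$. If $F$ selects subgradients of a convex function $f$ that attains its minimum over $C$ at $x^*$, then $f(y^k)-f(x^*)\le Md_k$. If $\langle F(y),y-x^*\rangle\ge\gamma\|y-x^*\|^2$ on $C$, then $\gamma\|y^k-x^*\|^2\le Md_k$.*

*For unconstrained skew-symmetric linear mappings $d_k=0$, so (4.13) is not a rate for the distance to the solution in general. Nor does it improve on subgradient methods with prescribed steps, which achieve such a bound without the factor $n$. Its point is that the unrelaxed search does not stall, as it can without perturbations (Example 5.3).*

## 5. EXAMPLES

The first example shows that (3.4) is sharp in $t$ and $\theta$ simultaneously, in every dimension, even for continuous mappings without zeros.

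**Example 5.1.** Let $\eta:\mathbb R\to[0,\infty)$ be $1$-Lipschitz, and define on $\mathbb R^2$

$$G(\xi,s):=\Big(\xi+\sqrt{\eta(s+\xi^2/2)},\ 1\Big). \tag{5.1}$$

We claim that $G$ is pseudo-monotone. Consider a line with direction $(a,b)$ and parameter $\tau$, and let $\varphi(\tau)$ be the value of $\langle G,(a,b)\rangle$ along it. We must show that once $\varphi$ is non-negative, it stays so.

If $a=0$, then $\varphi$ is constant. Otherwise rescale so that $a=\pm1$, and shift $\tau$ so that $s+\xi^2/2=c+\tau^2/2$ on the line. Differentiation gives $b+a\xi=\tau$, hence

$$\varphi(\tau)=\tau+a\sqrt{\eta(c+\tau^2/2)}.$$

The function $\tau^2-\eta(c+\tau^2/2)$ is non-positive at $0$, strictly increasing in $|\tau|$ and unbounded. So it has a unique zero $\tau_0\ge0$. The set $\{\varphi\ge0\}$ equals $[-\tau_0,\infty)$ if $a=1$ and $[\tau_0,\infty)$ if $a=-1$. This proves the claim.

Now let $0<\theta\le1/8$ and $0<t\le64\theta^2$. Put $\rho:=t/(64\theta^2)\in[t,1]$ and $\eta:=\operatorname{dist}(\cdot,(t/\rho)\mathbb Z)$. Take

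$$C:=\mathbb R^n,\qquad F(x):=\big(G(x_1/\rho,x_2/\rho),0,\dots,0\big),\qquad D:=[0,1]^2\times[0,n]^{n-2}.$$

Then $F$ is continuous and pseudo-monotone, and $\operatorname{Per}(D)\le6|D|$.

Let $0\le x_1\le\rho$. As the second coordinate runs through $(x_2-t,x_2+t)$, the first component of $F$ covers an interval of length $\sqrt{t/(2\rho)}=\sqrt{32}\,\theta$ inside $[0,2]$. For $q,q'\in[0,2]$, the distance between the directions of $(q,1)$ and $(q',1)$ is at least the sine of their angle, which is at least $|q-q'|/5$. Thus $\operatorname{osc}u(x,t)>\theta$, and

$$\big|\{x\in D\mid\operatorname{osc}u(x,t)>\theta\}\big|\ge\rho|D|\ge\frac{t}{384\,\theta^2}\operatorname{Per}(D). \tag{5.2}$$

The next example shows that the order $nt/r$ in Lemma 4.6 is optimal, already for monotone mappings.

**Example 5.2.** Let $b_1,\dots,b_m$ be a maximal family of unit vectors with pairwise distances at least $1$. By maximality, $f(x):=\max_i\langle b_i,x\rangle\ge\|x\|/2$. Let $V_i$ be the cone on which $i$ is the first maximizing index, and set $F:=b_i$ on $V_i$. This mapping selects subgradients of the convex function $f$, so it is monotone.

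Take $C=\mathbb R^n$, let $w$ be uniform in $B(0,1)$, and let $0<\alpha\le1/2$. Since $\mu<1$, the step $\alpha$ is accepted at $w\in V_i$ only if $w-\alpha b_i\in V_i$. Moreover,

$$\|w-\alpha b_i\|^2\le\|w\|^2-\alpha\|w\|+\alpha^2\le1-\alpha/2 .$$

So a translate of the set of accepting points in $V_i\cap B(0,1)$ lies in the part of $V_i$ within distance $\sqrt{1-\alpha/2}$ of the origin. That part has volume $(1-\alpha/2)^{n/2}|V_i\cap B(0,1)|$. Summing over $i$ and rescaling to the ball $B(0,r)$, we get

$$\mathbb P(\alpha\text{ is rejected at }w)\ge1-e^{-n\alpha/(4r)}\qquad(0<\alpha\le r/2). \tag{5.3}$$

The last two examples show that neither the perturbation nor the normalization can be omitted.

**Example 5.3.** Run Algorithm 4.1 with $w^k:=x^k$. Take $C=[-1,1]^2$, $x^0=0$ and $F=\nabla f_\varepsilon$, where

$$f_\varepsilon(x):=\sqrt{(x_1+\varepsilon)^2+\varepsilon^4}+x_2,\qquad0<\varepsilon<1.$$

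The mapping $F$ is smooth, monotone and bounded by $\sqrt2$, and the solution is $x^*=(-\varepsilon,-1)$.

Fix $\alpha>0$ and let $\varepsilon\to0$. Then $F(0)\to(1,1)$ and $F(y(0,\alpha))\to(-1,1)$, while $\|y(0,\alpha)\|\le\alpha$. So $\alpha$ is rejected for all small $\varepsilon$. Hence the first search becomes arbitrarily long, and $\alpha_0\to0$.

Since $\alpha_k\le\alpha_0\beta^{-k}$, the points $y^0,\dots,y^{K-1}$ tend to $0$ for any fixed $K$. The second component of $u$ is at least $1/\sqrt2$, so $\liminf_{\varepsilon\to0}\min_{k<K}d_k\ge1/\sqrt2$. Thus neither the cost bound nor the rate holds uniformly in $F$ without perturbations.

**Example 5.4.** Keep the perturbations, but use $F$ in place of $u$. Take $C=\mathbb R^n$ and $F(x)=(\phi(x_1),0,\dots,0)$ with $\phi>0$. Every such mapping is pseudo-monotone, and the test at $w=w^0$ reads

$$|\phi(w_1-\alpha\phi(w_1))-\phi(w_1)|\le\mu\,\phi(w_1). \tag{5.4}$$

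Fix positive integers $N$ and $m$, and let $q:=2/(1-\mu)$. Divide $\mathbb R$ into equal intervals shorter than $\bar\alpha\beta^{N}q^{-m}$. On each interval, give $\phi$ a constant value drawn independently and uniformly from $\{q^{-1},\dots,q^{-m}\}$. Then (5.4) holds only if its two values of $\phi$ coincide. For each of the first $N$ trials the two arguments lie in different intervals, so this has probability $1/m$.

By Fubini's theorem, there is a fixed $\phi$ for which the first $N$ trials are all rejected with probability at least $1-N/m$ over $w$. Linear interpolation in sufficiently small neighborhoods of the endpoints makes $\phi$ continuous and changes this probability arbitrarily little. Indeed, only the finitely many points $w_1$ and $w_1-\bar\alpha\beta^iq^{-j}$, with $0\le i<N$ and $1\le j\le m$, have to avoid these neighborhoods. Since $N$ and $m$ are arbitrary, the expected length of the first unnormalized search is unbounded over continuous pseudo-monotone mappings.

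## References

[1] A. S. Antipin, On a method for convex programs using a symmetrical modification of the Lagrange function, Ekonomika i Matematicheskie Metody 12(1976), 1164–1173.

[2] D. Aussel and A. Eberhard, Maximal quasimonotonicity and dense single-directional properties of quasimonotone operators, Mathematical Programming 139(2013), 27–54.

[3] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, Journal of Optimization Theory and Applications 148(2011), 318–335.

[4] P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, SIAM Journal on Optimization 25(2015), 1221–1248.

[5] C. D. Dang and G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Computational Optimization and Applications 60(2015), 277–310.

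[6] S. V. Denisov, V. V. Semenov and L. M. Chabak, Convergence of the modified extragradient method for variational inequalities with non-Lipschitz operators, Cybernetics and Systems Analysis 51(2015), 757–765.

[7] Q.-L. Dong, A. Gibali, D. Jiang and Y.-C. Tang, Bounded perturbation resilience of extragradient-type methods and their applications, arXiv:1711.01937, 2017.

[8] A. Gibali, A new non-Lipschitzian projection method for solving variational inequalities in Euclidean spaces, Journal of Nonlinear Analysis and Optimization 6(2015), 41–51.

[9] N. Hadjisavvas, Continuity and maximality properties of pseudomonotone operators, Journal of Convex Analysis 10(2003), 465–475.

[10] P.-E. Jabin, F. Otto and B. Perthame, Line-energy Ginzburg–Landau models: zero-energy states, Annali della Scuola Normale Superiore di Pisa (5) 1(2002), 187–202.

[11] S. Karamardian, Complementarity problems over cones with monotone and pseudomonotone maps, Journal of Optimization Theory and Applications 18(1976), 445–454.

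[12] E. N. Khobotov, Modification of the extra-gradient method for solving variational inequalities and certain optimization problems, USSR Computational Mathematics and Mathematical Physics 27(1987), 120–127.

[13] I. V. Konnov, Combined Relaxation Methods for Variational Inequalities, Springer, Berlin, 2001.

[14] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Matematicheskie Metody 12(1976), 747–756.

[15] Y. T. Lee, A. Sidford and S. S. Vempala, Efficient convex optimization with membership oracles, Proceedings of the 31st Conference on Learning Theory, 2018.

[16] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, Journal of Functional Analysis 22(1976), 130–185.

[17] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[18] Yu. Nesterov, Universal gradient methods for convex optimization problems, Mathematical Programming 152(2015), 381–404.

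[19] H. Ou, A. Themelis and P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936, 2026.

[20] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd edition, Cambridge University Press, Cambridge, 2014.

[21] M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems, SIAM Journal on Control and Optimization 37(1999), 765–776.

[22] D. Sun, L. Zhang and W. Zhao, Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity, arXiv:2607.07585, 2026.

[23] T. Yoon, S. Choudhury, E. Greenberg and N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581, 2026.
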